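# Conditional Generative Modeling of Non-Gaussian LTI Systems: With Light Tails, the Sensor Noise Sets the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the true conditional distribution of the future outputs of a Linear Time-Invariant (LTI) system can be sampled when the plant and the noise distributions are unknown. The plant is minimal and of known order. The data are one trajectory of length $N$, collected under a stabilizing linear controller with a recorded Gaussian dither. The sensor noise has a density of bounded variation and smoothness $s\ge1$. The process noise may have any shape, provided that the modes which are not stable are excited by an independent component with a density of bounded variation.

For exponential tails, a fixed horizon and online signals with bounded second moments, we construct a Conditional Generative Model (CGM) with expected total variation error $N^{-s/(2s+d)}$, up to logarithmic factors. Here $d$ is the size of the largest group of sensors with dependent noise. The exponent does not involve the state dimension, and it cannot be improved for stable plants. The benchmark is the nonlinear Bayes predictor that knows the system and the entire past. We prove that this predictor has exponentially fading memory, although the state filter may never forget. The rate-optimal CGM is not computationally efficient. A second CGM runs in polynomial time and attains a slower polynomial rate with only two noise moments.

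## I. Introduction

Willems' lemma lets recorded trajectories stand in for a model of a deterministic LTI system [2], and it underlies data-enabled predictive control [3]. Under noise, the object to be represented is the distribution of future outputs given the past and the planned inputs. Existing representations include polynomial chaos expansions that use disturbance data [4] and Gaussian behaviors [5].

Li and Mo [1] proposed to sample this distribution directly from a trajectory library. They studied two errors, one caused by the finite library and one by the finite window of past samples. Given the library, their samples are Gaussian. For non-Gaussian noise their guarantees therefore concern the mean and covariance of the best *linear* predictor. They set the Bayes predictor aside, pointing to its nonlinearity and to the curse of dimensionality. Yet chance constraints depend on the true distribution, and a Gaussian sampler need not approach it however large the library is.

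Both errors are harder to control without Gaussianity. Generic conditional density estimators have a rate exponent that deteriorates with the number of conditioning variables [7], and the window must grow with $N$. Estimating the process noise law first is a deconvolution problem in the state space, and that law may be singular or unidentifiable. Compression arguments give optimal prediction rates for finite-state hidden Markov models [8], but here the state space is continuous and the plant may be unstable.

For the window, the exponential filter stability results of [9] allow non-ergodic signals but require positive noise densities. Observability gives convergence without a rate [10], [11]. Exponential bounds for outputs are known for finite models under a path-merging condition [12]. The recent work [13] includes a continuous-state example in which the prediction risk decays inversely with the window length although the filter is unstable.

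We make three contributions, under the assumptions of Section II.

- With exponential tails, the Bayes predictive distribution can be learned as fast, up to logarithms, as a single $d$-dimensional density (Theorem 1 and Corollary 4). This is optimal for stable plants (Theorem 2). For independent sensors the exponent is $s/(2s+1)$, whatever the numbers of states, inputs and outputs.
- The window error decays exponentially, with no moment or positivity assumption (Theorem 3). This cannot be deduced from stability of the state filter, which can fail under the same assumptions (Proposition 5).
- An explicit histogram CGM has polynomial running time and polynomially small error for a fixed horizon (Theorem 6).

The proofs borrow several ideas. Discarding the deterministic part of a trajectory follows Willems' open stochastic systems [6]. The covering bound combines moment matching [14] with hyperbolic cross approximation [15], and the selection rule is that of Yatracos [16]. The memory bound uses merging of predictions [17], as in [10], and two copies of the conditioned chain, as in [9], [18]. Its square-root estimate is modeled on the exterior-power argument of [19].

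#### Paper Structure

Section II formulates the problem, and Section III constructs the CGM. Section IV states its guarantees. Section V gives the polynomial-time variant, Section VI treats chance constraints, and Section VII concludes. The main proofs are in the appendices.

#### Notations

$|\cdot|$ is the Euclidean norm. For measures and densities, $\|\cdot\|$ is the total variation ($L^1$) norm. $\mathcal L(\cdot\mid\cdot)$ is a conditional law. The constant $c$ may change from line to line. If $P$ is a probability measure on pairs $(a,b)$ and $P'$ is a finite nonnegative measure, the triangle inequality gives

$$\mathbb E_P\|P(\cdot\mid a)-P'(\cdot\mid a)\|\le2\|P-P'\|.\tag{1}$$

Undefined conditional laws may be chosen arbitrarily.

## II. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{2}$$

with $n$ states, $m$ inputs and $p$ outputs. The plant $\Sigma=(A,B,C)$ is minimal and unknown, and $n$ is known.

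**Assumption 1 (Noise).** We have $w_t=w^0_t+G\omega_t$, where $(A,G)$ is stabilizable. The sequences $w^0_t,\omega_t,v_t$ are i.i.d. and mutually independent. The law of $w^0_t$ is arbitrary. The density $f$ of $v_t$ satisfies $\|f(\cdot+h)-f\|\le M|h|$ for all $h$, and so does the density of $\omega_t$.

If $A$ is Schur stable, we may take $G=0$, so the process noise may be discrete or singular. Uniform, exponential and truncated Gaussian sensor noise are allowed. For Gaussian noise with covariances $Q$ and $R\succ0$, the assumption amounts to stabilizability of $(A,Q^{1/2})$.

Write $L=T_{ini}>n$ for the window length, $T$ for the horizon, and $K=L+T$. The online window occupies times $1,\dots,L$. Let $\mathcal H$ contain the library, all earlier samples and the controller's random seed. The pair $(\mathcal H,x_1)$ is independent of the online noise at times $t\ge1$.

Each online input $u_t$ is an arbitrary function of $\mathcal H$ and $y_{1:\min(t,L)}$. Thus the planned inputs $u_f=u_{L+1:K}$ may be optimized using the library. Set

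$$\mathcal F=\sigma(\mathcal H,y_{1:L}),\qquad y_f=y_{L+1:K},\qquad S^2=\max_{1\le t\le K}\mathbb E(|x_t|^2+|u_t|^2).$$

A CGM uses the library and $z=(u_{1:L},y_{1:L},u_f)$ to sample from a distribution $q(\cdot\mid z)$. Its risk is

$$\mathcal R=\mathbb E\,\|\mathcal L(y_f\mid\mathcal F)-q(\cdot\mid z)\|.$$

To measure memory, start the unforced system from a random state $X$ that is independent of the noise. Let $Y_p$ be its first $L$ outputs and $Y_f$ all later outputs. Define

$$\Gamma(L)=\sup_{\mathcal L(X)}\mathbb E\,\|\mathcal L(Y_f\mid X,Y_p)-\mathcal L(Y_f\mid Y_p)\|.\tag{3}$$

### A. Trajectory Library Construction

**Assumption 2 (Library).** The library is one trajectory of length $N$ under a stabilizing controller

$$\phi_{t+1}=A_c\phi_t+B_cy_t,\qquad u_t=C_c\phi_t+\nu_t.$$

The dither $\nu_t$ is recorded, independent of the noise, and i.i.d. $\mathcal N(0,R_c)$ with $R_c\succ0$ known. The initial closed-loop state is independent of noise and dither. This state, $w_t$ and $v_t$ have second moments at most $M$.

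For each dimension $e$, fix a Schwartz function $\psi$ on $\mathbb R^e$ whose Fourier transform equals one near zero and is supported in $[-1,1]^e$. Put $\psi_b(x)=b^e\psi(bx)$.

**Assumption 3 (Smoothness and tails).** The sensors form known groups of size at most $d$, with independent noise across groups. The density $f^{(i)}$ of each group satisfies

$$\|f^{(i)}-f^{(i)}*\psi_b\|\le Mb^{-s}\qquad(b\ge1)$$

for some $s\ge1$. For some $\alpha\in[2,\infty)$ we have $\mathbb E|w_t|^\alpha+\mathbb E|v_t|^\alpha\le M$. The case $\alpha=\infty$ means $\mathbb Ee^{|w_t|/M}+\mathbb Ee^{|v_t|/M}\le M$. The numbers $s,\alpha,M$ are known.

The smoothness condition describes a ball of the Besov space $B^s_{1,\infty}$. One may always take $d=p$. For $s=1$, the smoothness condition follows from Assumption 1 after enlarging $M$.

## III. Conditional Generative Model

The CGM separates the deterministic behavior from the prediction errors. Let $\hat\Sigma$ be an observable plant of order $n$. Given a window of length $K$, fit an initial state $\hat x_1$ to its first $n$ outputs by least squares, after removing the forced response. Run $\hat\Sigma$ without noise from $\hat x_1$, obtaining $\hat x_t$ and $\hat y_t$. Define the *residual*

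$$r=(r_p,r_f),\qquad r_p=(y_t-\hat y_t)_{n<t\le L},\qquad r_f=(y_t-\hat y_t)_{L<t\le K}.$$

Suppose the window was produced by $\hat\Sigma$. Then $r$ is the output of the unforced system started at time $n+1$ from

$$X=x_{n+1}-\hat x_{n+1},\tag{4}$$

and $X$ is a linear function of the noise at times $1,\dots,n$. Hence the law of $r$ depends on neither the initial state nor the controller. We write $\pi_{\mu,f}$ for its density, where $\mu$ is the law of $w_t$.

Set $\bar n=\max(n,d)$ and

$$\kappa=\Big(2+\frac ds+\frac{\bar n}\alpha\Big)^{-1},\qquad J=\Big\lceil\frac\kappa s\log_2N\Big\rceil,$$

$$R=N^{\kappa/\alpha}(\log N)^2,\qquad D=\big\lceil(K\log N)^{a_0}R^{\bar n}2^{dJ}\big\rceil,$$

where $a_0=a_0(n,d)$ is a sufficiently large constant. Let $\mathcal M$ be the set of probability measures with at most $D$ atoms, all in the ball of radius $R+1$, whose coordinates and weights lie in $N^{-n-4}\mathbb Z$. Let $\mathcal V$ be the finite set of sensor densities constructed in Lemma 11. Neither set depends on the data.

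**Algorithm 1.**

1. From the first half of the library, compute $\hat\Sigma$ as in Lemma 8.
2. Cut the second half into $N'=\lfloor N/(2K)\rfloor$ disjoint windows. Let $\hat P$ be the empirical law of their residuals.
3. Among the densities $\pi_{\mu',f'}$ with $(\mu',f')\in\mathcal M\times\mathcal V$, choose $\hat\pi$ to minimize $\max_{U\in\mathcal U}|\hat\pi(U)-\hat P(U)|$. Here $\mathcal U$ consists of the sets on which one candidate density exceeds another.
4. Online, compute $r_p$ from $z$ and draw $\bar r_f\sim\hat\pi(\cdot\mid r_p)$. Return $\bar y_f=\hat y_{L+1:K}+\bar r_f$.

If a step is undefined, the output is arbitrary.

**Remark 1.** Unlike the CGM of [1], this one uses a realization of the deterministic behavior. It does not identify the noise laws: the selected $\mu'$ need not be close to $\mu$ in total variation. Step 3 is an exhaustive search, so the algorithm establishes a statistical limit.

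## IV. Performance Analysis

### A. Convergence of the Conditional Distribution

**Theorem 1 (Library error).** Under Assumptions 1–3, for every $N\ge3$, $L>n$, $T\ge1$ and every online policy, Algorithm 1 satisfies

$$\mathcal R\le\Gamma(L-n)+c\,(K\log N)^aN^{-\kappa}+c\,KS\,N^{-1/2}.\tag{5}$$

The exponent $a$ depends only on $n$ and $d$. The constant $c$ depends on the plant, $G$, the library controller and $s,\alpha,M$, but not otherwise on the noise laws. For $\alpha=\infty$, we have $\kappa=s/(2s+d)$.

The process noise is observed only through a product of sensor densities, and a product cannot oscillate strongly in many coordinates at once. Consequently, about $\varepsilon^{-d/s}$ features of a light-tailed process noise law determine the window law to accuracy $\varepsilon$, up to powers of $K\log(1/\varepsilon)$. Appendix B makes this precise.

**Theorem 2 (Lower bound).** Let $A$ be Schur stable, let $G=0$ and $\alpha=\infty$, and let some sensor group have size $d$. Let $M$ be sufficiently large in terms of $s$ and $p$. Take $w_t=0$, zero initial states, zero online input and $T=1$. For every CGM, even one that knows the plant, some sensor density satisfying Assumptions 1–3 gives

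$$\mathcal R\ge c\,(N+L)^{-s/(2s+d)},$$

where $c>0$ depends only on $s$ and $p$.

### B. Gap with the Bayes Predictor

**Theorem 3 (Window error).** Let $(A,C)$ be observable and let Assumption 1 hold. There are $c<\infty$ and $\rho<1$, depending on the plant and the noise laws, such that $\Gamma(L)\le c\rho^L$ for all $L$.

This bound covers the entire infinite future and every initial law. It requires no moments. Inserting it in (5) gives the main conclusion.

**Corollary 4.** Let Assumptions 1–3 hold with $\alpha=\infty$. Fix $T$, take $L=\lceil(\log N)^2\rceil$, and suppose that $S$ stays bounded. For each such system,

$$\mathcal R=O\big(N^{-s/(2s+d)}(\log N)^{3a}\big).$$

For example, a stable single-output plant of any order, with uniform sensor noise and any bounded process noise, is learned at rate $N^{-1/3}$ up to logarithms.

**Remark 2.** We do not claim that the constants in Theorem 3 are uniform over all noise laws. They are uniform on the family in Theorem 2. There, the first $n$ outputs determine $X$ up to an error of bounded mean, whose effect after time $L$ is exponentially small. The two bounds therefore match uniformly on that family, up to logarithms.

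Theorem 3 is a property of the outputs, and its state-space counterpart is false. The following example is in the spirit of Kaijser's [20].

**Proposition 5.** For $A=C=G=1$, there are smooth noise densities that satisfy Assumption 1 and have all moments, and two initial laws, with the following properties. Both initial laws produce the same output law. The two filters $\mathcal L(x_L\mid y_{0:L-1})$ are almost surely mutually singular for every $L\ge1$.

## V. Extension to a Polynomial-Time Generator

Let $\mathsf P_j$ average a measure on $\mathbb R^p$ over the dyadic cubes of side $2^{-j}$. Put $\mathsf D_0=\mathsf P_0$ and $\mathsf D_j=\mathsf P_j-\mathsf P_{j-1}$. For a multi-index $\mathbf j$, let $|\mathbf j|$ be the sum of its entries. Set $\beta=1/(20np)$ and $J'=\lfloor\beta\log_2N\rfloor$. Replace Step 3 by the sparse-grid histogram

$$\hat\pi=\Big(\sum_{|\mathbf j|\le J'}\ \bigotimes_{t=n+1}^K\mathsf D_{j_t}\,\hat P\Big)_+ .\tag{6}$$

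**Theorem 6.** Under Assumptions 1 and 2, this CGM satisfies

$$\mathcal R\le\Gamma(L-n)+c^KN^{-1/(40np)}+cKSN^{-1/2}.$$

Suppose $T$ is fixed, $S$ is bounded and $L=\lceil b\log N\rceil$, with $b>0$ small enough for the system. Then $\mathcal R=O(N^{-\kappa'})$ for some system-dependent $\kappa'>0$, and a sample takes polynomially many arithmetic operations in $N$.

## VI. Predictive Control via Conditional Generative Modeling

The risk bounds allow $u_f$ to depend on the library, so they remain valid after optimization.

**Corollary 7.** Let $\mathcal Y$ be a set of admissible output sequences. Suppose a controller always chooses $u_f$ so that $q(\mathcal Y\mid z)\ge1-\varepsilon$. Then

$$\mathbb E\big[\big(\mathbb P(y_f\notin\mathcal Y\mid\mathcal F)-\varepsilon\big)_+\big]\le\mathcal R/2.$$

Indeed, two probability measures differ on any event by at most half their norm distance.

## VII. Conclusion

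Under Assumptions 1–3, the Bayes predictive distribution of a non-Gaussian LTI system can be learned from one closed-loop trajectory and a short online window. With exponential tails, the rate exponent is determined by the sensor noise. The state dimension still enters the constants and the logarithmic powers. We have not determined the optimal exponent for heavy tails or for a given unstable plant, nor whether the optimal exponent can be attained in polynomial time.

## Appendix A. Reduction to Density Estimation

This appendix uses Assumptions 1 and 2. Fix $F$ such that $A+GF$ is Schur stable. There are $\theta\in(0,1)$ and $\delta_0>0$ such that $|(\hat A+GF)^th|\le c\theta^t|h|$ for every plant $\hat\Sigma$ within distance $\delta_0$ of $\Sigma$. Decrease $\delta_0$ so that these plants are uniformly observable.

**Lemma 8.** The first half of the library yields a plant $\hat\Sigma$ with the following property. On an event $\mathcal E$ determined by that half, $\hat\Sigma$ is within distance $\delta\le\delta_0$ of $\Sigma$, written in one of finitely many fixed bases. Moreover,

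$$\mathbb P(\mathcal E^c)\le c/N,\qquad\mathbb E[\delta^21_{\mathcal E}]\le c/N.$$

*Proof.* For $0\le j\le2n$, average $\mathrm{col}(u_{t+j},y_{t+j})\nu_t^\top R_c^{-1}$ over the first half. The mean is the closed-loop impulse response $\mathrm{col}(S_j^u,S_j^y)$ from the dither.

The signals are a stable filter of $\nu$ plus a process that is independent of $\nu$ and has bounded second moments. The first part contributes variance $O(1/N)$ by the Gaussian fourth-moment formula. The second contributes uncorrelated terms, and hence also variance $O(1/N)$.

Since $S_0^u=I$, the Markov parameters $g_j=CA^{j-1}B$ satisfy

$$g_j=S_j^y-\sum_{1\le i<j}g_iS^u_{j-i}.$$

Use this recursion to estimate $g_1,\dots,g_{2n}$. Form the block Hankel matrices $\hat H=(\hat g_{i+j-1})$ and $\hat H^+=(\hat g_{i+j})$, with $i,j\le n$.

Choose index sets $I_1,I_2$ of size $n$ maximizing $|\det\hat H_{I_1I_2}|$. As in [21], put

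$$\hat A=\hat H_{I_1I_2}^{-1}\hat H^+_{I_1I_2},\qquad\hat B=\hat H_{I_1I_2}^{-1}\hat H_{I_1,1:m},\qquad\hat C=\hat H_{1:p,I_2}.$$

For small estimation errors, the selected minor of the true Hankel matrix is nonzero. With exact data, these formulas then give $\Sigma$ in the basis formed by columns $I_2$ of the controllability matrix. The formulas are locally Lipschitz, so Chebyshev's inequality finishes the proof. ∎

From now on we work on $\mathcal E$ and in the basis of Lemma 8. This changes the constants in the assumptions by bounded factors. The complement of $\mathcal E$ adds at most $c/N$ to the risk.

**Lemma 9.** Suppose $\hat\Sigma$ is chosen before time 1. Under any causal policy, the data of $\Sigma$ are also data of $\hat\Sigma$, with the same initial state and modified noise $e'_t=(w'_t,v'_t)$. On an enlarged space there is an i.i.d. sequence $e''_t$ with the true noise law, independent of everything before time 1, such that

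$$\mathbb P(e'_t\ne e''_t)\le c\sum_{\tau=1}^t\theta^{t-\tau}\,\mathbb E\big[\delta(|x_\tau|+|u_\tau|)\big].$$

*Proof.* Let $\eta_1=0$ and

$$\eta_{t+1}=(\hat A+GF)\eta_t+(A-\hat A)x_t+(B-\hat B)u_t.$$

Then $x_t-\eta_t$ is a state trajectory of $\hat\Sigma$ with

$$w'_t=w_t^0+G(\omega_t-F\eta_t),\qquad v'_t=v_t+\hat C\eta_t+(C-\hat C)x_t.$$

Both shifts are determined before the noise at time $t$ is drawn. Given the past, couple the shifted noise maximally with a draw $e''_t$ from the true law. The conditional law of $e''_t$ is always the same, so these draws are i.i.d. By Assumption 1, the probability of disagreement is at most $c$ times the expected size of the shifts. ∎

Write $\pi=\pi_{\mu,f}$ for the residual density of $\hat\Sigma$ under the true noise laws.

**Lemma 10.**

(i) The $N'$ library residuals can be coupled with vectors that are i.i.d. with density $\pi$ given the first half of the library. The expected fraction of disagreements is at most $cKN^{-1/2}$.

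(ii) For any nonnegative integrable $\hat\pi$ computed from the library, Step 4 gives

$$\mathcal R\le\Gamma(L-n)+2\,\mathbb E[1_{\mathcal E}\|\hat\pi-\pi\|]+cK(1+S)N^{-1/2}.$$

*Proof.* (i) Apply Lemma 9 to the second half of the library. Each residual is a fixed linear function of $e'$ on its own window. Replace $e'$ by $e''$. The closed loop has bounded second moments, so Lemma 8 and Cauchy–Schwarz give the claim.

(ii) Replace the online plant by $\hat\Sigma$, keeping the policy. By Lemma 9, the joint law of $(\mathcal H,y_{1:K})$ changes by at most $cKSN^{-1/2}$. The risk is the distance between this law and the law obtained by redrawing $y_f$ from $q$. It therefore changes by at most twice that amount.

For the plant $\hat\Sigma$, enlarge $\mathcal F$ by $x_1$ and the noise at times $1,\dots,n$. By Jensen's inequality, this can only increase the risk. The conditional law of $r_f$ becomes $\mathcal L(r_f\mid X,r_p)$, with $X$ as in (4). By (1), the risk given the library is at most

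$$\hat\Gamma+2\|\hat\pi-\pi\|,\qquad\hat\Gamma=\mathbb E\|\mathcal L(r_f\mid X,r_p)-\mathcal L(r_f\mid r_p)\|.$$

It remains to bound $\hat\Gamma$. Start both plants from a state with the law of $X$, which has bounded second moment. Close both loops with the library controller, using zero controller state and no dither. In each loop, the outputs are a causal and causally invertible function of the unforced outputs. Feedback therefore does not change the expectation in (3).

By Lemma 9, the two joint laws of the initial state and the first $K-n$ outputs differ by at most $cK\delta$. By (1), the expectation in (3) is 4-Lipschitz in the joint law. Hence $\hat\Gamma\le\Gamma(L-n)+cK\delta$. Taking expectations proves (ii). ∎

## Appendix B. Proofs of Theorems 1 and 2

We may assume that $N$ is large, $K\le N/4$ and $D\le N$. Otherwise (5) is trivial for suitable $a$ and $c$.

### A. Covering the residual laws

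We use two classical facts.

- **Richter's theorem [22].** Given a probability measure on a set and $D_0$ integrable functions, some probability measure with at most $D_0+1$ atoms in that set has the same integrals.
- **Bernstein's inequality [23].** If $\Phi\in L^1$ has compact Fourier support, and $|\xi^\top h|\le1$ on that support, then $\|\partial_h^k\Phi\|\le\|\Phi\|$ for all $k$.

**Lemma 11.** There is a finite set $\mathcal V$ of sensor densities with $\log|\mathcal M\times\mathcal V|\le cD\log N$ such that, on $\mathcal E$, every pair of noise laws satisfying Assumptions 1–3 obeys

$$\min_{(\mu',f')\in\mathcal M\times\mathcal V}\|\pi_{\mu,f}-\pi_{\mu',f'}\|\le cKN^{-\kappa}.$$

*Proof.* Note that $2^{-sJ}\le N^{-\kappa}$.

*Step 1: removing exponential growth.* For each $\tau$, the equation $x_{t+1}=\hat Ax_t+w1_{\{t=\tau\}}$ has a solution on $1,\dots,K$ that is linear in $w$ and bounded by $cK^n|w|$.

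To see this, put $\hat A$ in complex Schur form and solve the scalar equations successively. Solve forward from zero when the eigenvalue has modulus at most one, and backward from zero otherwise. Each equation multiplies the bound by at most $cK$. Finally take real parts.

Let $H_\tau w\in\mathbb R^{pK}$ be the output of this solution. The residual map annihilates free responses, so $r$ is a fixed linear image of

$$\sum_\tau H_\tau w_\tau+v_{1:K}.\tag{7}$$

It suffices to approximate the law of (7). Every row of $H_\tau$ has norm at most $cK^n$.

*Step 2: decomposing the sensor density.* Index the independent blocks of $v_{1:K}$ by $i$, one for each time and sensor group. There are at most $pK$ blocks. Let $b=KJ$ and

$$f^{(i)}_0=f^{(i)}*\psi_b,\qquad f^{(i)}_j=f^{(i)}*(\psi_{2^jb}-\psi_{2^{j-1}b})\quad(j\ge1).$$

Since $s\ge1$, we have $\|f_0^{(i)}\|\le1+M/b$ and $\|f_j^{(i)}\|\le c2^{-sj}/b$.

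The density of $v_{1:K}$ is $\sum_{\mathbf j}\Phi_{\mathbf j}$, where $\Phi_{\mathbf j}=\bigotimes_if^{(i)}_{j_i}$. Furthermore,

$$\sum_{\mathbf j}2^{(s-1/J)|\mathbf j|}\|\Phi_{\mathbf j}\|\le(1+cJ/b)^{pK}\le c.$$

Consequently,

$$\sum_{\mathbf j}\|\Phi_{\mathbf j}\|\le c,\qquad\sum_{|\mathbf j|>J}\|\Phi_{\mathbf j}\|\le c2^{-sJ}.\tag{8}$$

*Step 3: few partitions suffice.* Fix $\tau$ and $|\mathbf j|\le J$. Multiply each row of $H_\tau$ by $2^{j_i}$, where $i$ is the block of that row. Add the $n$ coordinate vectors to this list.

Select $n$ vectors $g_1,\dots,g_n$ from the list with maximal absolute determinant. By Cramer's rule, every vector in the list is a combination of them with coefficients in $[-1,1]$.

Partition $\mathbb R^n$ by a grid of mesh $1/(bnpK)$ in each functional $g_l^\top w$. If $w,w'$ lie in one cell, then

$$|\xi^\top H_\tau(w-w')|\le1\quad\text{on the Fourier support of }\Phi_{\mathbf j}.\tag{9}$$

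Each block supplies at most $d$ rows. The scale factors of the selected vectors therefore have product at most $2^{d|\mathbf j|}\le2^{dJ}$. Thus at most $(cK^{n+2}JR)^n2^{dJ}$ cells meet the ball of radius $R$.

A partition is determined by its selected vectors. As $\tau$ and $\mathbf j$ vary, at most $K(pK(J+1)+n)^n$ different partitions occur.

*Step 4: matching moments.* Move the mass of $\mu$ outside the ball of radius $R$ to the origin. This changes the law of (7) by at most $cKN^{-\kappa}$. Keep the name $\mu$.

Let $k=\lceil sJ\rceil+1$. By Richter's theorem, some discrete $\mu'$ in the ball matches all moments of $\mu$ of degree less than $k$, on every cell of every partition. By Step 3, it needs at most $D$ atoms when $a_0$ and $N$ are large enough.

On a cell, expand the $L^1$-valued map $w\mapsto\Phi_{\mathbf j}(\cdot-H_\tau w)$ to degree $k-1$. By (9) and Bernstein's inequality, the remainder has norm at most $\|\Phi_{\mathbf j}\|/k!$. The polynomial part integrates to zero against $\mu-\mu'$. With (8), this gives

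$$\Big\|\int f^{\otimes K}(\cdot-H_\tau w)\,(\mu-\mu')(dw)\Big\|\le\frac c{k!}+c2^{-sJ}\le c2^{-sJ}.$$

Replace the laws of the $w_\tau$ in (7) one at a time. Convolution contracts the norm, so the total change is at most $cK2^{-sJ}$.

Now round $\mu'$ to an element of $\mathcal M$. By Assumption 1, this costs at most $c(K^{n+2}+KD)N^{-n-4}\le c/N$. Counting atoms and weights gives $\log|\mathcal M|\le cD\log N$.

*Step 5: covering the sensor densities.* Each group density is within $M2^{-sJ}$ of $f^{(i)}*\psi_{2^J}$. Regard $f^{(i)}$ as a mixing measure. Repeat Step 4 with kernel $\psi_{2^J}$ and the single partition into cubes of side $2^{-J}/d$. At most $cR^d2^{dJ}J^d$ atoms are needed.

After rounding, this covers the admissible sensor densities by $\exp(cD\log N)$ balls of radius $cN^{-\kappa}$. Form $\mathcal V$ by choosing an admissible density from each ball that contains one. Replacing $f$ by the corresponding $f'$ changes the law of (7) by at most $cKN^{-\kappa}$. ∎

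### B. Proof of Theorem 1

The minimum-distance inequality [16, Ch. 6], which holds for any probability measure $\hat P$, states that

$$\|\hat\pi-\pi\|\le3\min_{\mu',f'}\|\pi_{\mu',f'}-\pi\|+4\max_{U\in\mathcal U}|\hat P(U)-\pi(U)|.$$

The class $\mathcal U$ is fixed given the first half of the library, and $\log|\mathcal U|\le cD\log N$. Lemma 10(i), Hoeffding's maximal inequality and Lemma 11 give

$$\mathbb E[1_{\mathcal E}\|\hat\pi-\pi\|]\le cKN^{-\kappa}+c\sqrt{\frac{KD\log N}N}+cKN^{-1/2}.$$

By the choice of $\kappa$, we have $D\le c(K\log N)^{a_0+2\bar n}N^{1-2\kappa}$. Lemma 10(ii) now gives (5). ∎

### C. Proof of Theorem 2

In this setting the target distribution is $f$. The data are functions of $N+L$ independent samples of $f$ and an independent dither. A CGM is therefore an estimator of $f$.

We use Assouad's standard construction [24]. Fix smooth compactly supported densities for all groups. For a group of size $d$, choose the density to be a positive constant on a cube, and perturb it by

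$$c_1h^s\sum_i\epsilon_i\,\varphi((x-x_i)/h),\qquad\epsilon_i\in\{-1,1\}.$$

Here $\varphi$ is a nonzero smooth bump with integral zero, and there are on the order of $h^{-d}$ disjoint bumps in the cube. For small $c_1$ and large $M$, all these densities are admissible.

Changing one sign gives $L^1$ distance of order $h^{s+d}$ and squared Hellinger distance $O(c_1^2h^{2s+d})$. Take $h=(N+L)^{-1/(2s+d)}$. The two sample laws are then at total variation distance bounded away from its maximum. Summing the two-point bounds over the disjoint bumps gives risk at least $ch^s$. ∎

## Appendix C. Proof of Theorem 3

Here the input is zero and time starts at 0. Let $P_x$ be the law of the infinite output sequence from state $x$. For a signed measure $\lambda$ on states, write $\lambda P=\int P_x\,\lambda(dx)$.

A *piece* of length $k$ is a finite signed measure $E$ on $(y_{0:k-1},x_k)$. Let $EP$ be the measure on output sequences obtained by continuing with $P_{x_k}$. Running the true dynamics for additional steps lengthens a piece without changing $EP$ or increasing its norm.

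Translating the initial state translates $P_x$ by a free response. Hence $\|\lambda P\|$ is invariant under translations of $\lambda$, and so is the closed subspace

$$\mathcal K=\{\lambda\in L^1(\mathbb R^n):\lambda P=0\}.$$

The outputs cannot detect elements of $\mathcal K$. The proof discards them at the price of working with signed measures.

### A. Approximate regeneration in one block

Let $\bar A=A+GF$ be Schur stable, with $|\bar A^th|\le c\theta^t|h|$ and $0<\theta<1$.

**Lemma 12.** For all $x,h$, we have $P_{x+h}-P_x=\sum_{t\ge1}E_tP$, where $E_t$ has length $t$, depends measurably on $(x,h)$, and satisfies $\|E_t\|\le c\theta^t|h|$.

*Proof.* Subtract $\bar A^th$ from the state trajectory started at $x+h$. This shows that $P_{x+h}$ is the output law from $x$ when $\omega_t$ is shifted by $-F\bar A^th$ and $v_t$ by $C\bar A^th$.

Introduce these shifts one time step at a time. The difference created at time $t-1$ has the form $E_tP$, and Assumption 1 bounds $\|E_t\|$. These bounds are summable, so the series converges in norm to the stated difference. ∎

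**Lemma 13.** For every $\varepsilon>0$ and all sufficiently large $k$,

$$P_x=\mathsf R_xP+\sum_{t\ge0}E_{t,x}P,\qquad\mathsf R_x(dy,dz)=g_x(dy)\,Q(dz\mid y).$$

Here $\mathsf R_x$ is a probability measure and a piece of length $k$, and $Q$ does not depend on $x$. The piece $E_{t,x}$ has length $k+t$ and norm at most $\varepsilon\theta^t$. All pieces are translates of those for $x=0$ by the free response from $x$.

*Proof.* Start from $x=0$. Add independent $\mathcal N(0,\sigma^2I)$ perturbations to the state at times $n$ and $k$, and write $\gamma_\sigma$ for their law. By Lemma 12, the change in the output law is a sum of terms $E_tP$, with length $k+t$ and norm at most $c\sigma\theta^t$. Pieces shorter than $k$ have been lengthened here. Fix $\sigma$ so that $c\sigma\le\varepsilon/2$.

Let $g_0$ be the law of $y=y_{0:k-1}$ in the perturbed system. Let $a_y$ be the conditional law of the state at time $k$, before the second perturbation.

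With $O$ the $n$-step observability matrix, set $\xi=A^nO^\dagger y_{0:n-1}$. Let $b_y$ be the filter at time $k$ when it is started at time $n$ from $\mathcal N(\xi,I)$. Define it by translating one fixed version of the filter started from $\mathcal N(0,I)$. Put

$$Q(\cdot\mid y)=b_y*\gamma_\sigma.$$

Adding the free response from $x$ to $y$ then translates $Q$ by $A^kx$.

We claim that

$$\int\operatorname{dist}\big((a_y-b_y)*\gamma_\sigma,\mathcal K\big)\,g_0(dy)\longrightarrow0\qquad(k\to\infty).\tag{10}$$

Condition on $y_{0:n-1}$. The first perturbation makes the state law at time $n$ absolutely continuous with respect to $\mathcal N(\xi,I)$. The laws of the subsequent outputs inherit this relation.

The Blackwell–Dubins theorem [17] states that if $\mathbb P\ll\mathbb P'$ are laws of a sequence, their conditional laws of the entire future merge in total variation, $\mathbb P$-almost surely. Hence

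$$\|(a_y-b_y)P\|\to0\quad\text{almost surely}.\tag{11}$$

Recenter both filters at $A^nO^\dagger y_{k-n:k-1}$. For $k\ge2n$, the state minus this estimate has a fixed law, independent of $k$ and of the prior. Each recentered filter has that law as its mean under its own model.

By Markov's inequality and Prokhorov's theorem, each recentered filter thus belongs to a fixed weakly compact set $\mathcal C$ of probability measures with probability arbitrarily close to one, uniformly in $k$. Absolute continuity transfers this statement for $b_y$ to the perturbed system.

By Scheffé's lemma, the map $(a,b)\mapsto(a-b)*\gamma_\sigma$ is continuous from $\mathcal C^2$ to $L^1$, so its image is compact. On this image, the continuous seminorm $\|\lambda P\|$ is bounded away from zero outside any neighborhood of $\mathcal K$. Translation invariance also gives

$$\|((a-b)*\gamma_\sigma)P\|\le\|(a-b)P\|.$$

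Together with (11), this shows that the distance in (10) tends to zero in conditional probability. It is at most 2, so dominated convergence proves (10).

For large $k$, choose $\lambda_y$ measurably from a countable dense subset of $\mathcal K$ so that the piece

$$g_0(dy)\,\big[(a_y-b_y)*\gamma_\sigma-\lambda_y\big](dz)$$

has norm at most $\varepsilon/2$. Add it to $E_0$. Since $\lambda_yP=0$, this proves the identity for $x=0$. Translation proves it for every $x$, with the same $Q$. ∎

### B. From one block to an exponential rate

Lengthen each error piece to the next multiple of $k$, and sum pieces of equal length. This gives pieces $\mathsf E_{i,x}$ of length $ik$, with norms $\beta_i$ independent of $x$. They satisfy

$$\beta_1\le\varepsilon,\qquad\beta_i\le\frac{\varepsilon\,\theta^{(i-2)k}}{1-\theta}\quad(i\ge2).$$

Choose $\varepsilon$ small and then $k$ large so that $\sum_i256^i\beta_i\le1$. In particular, $\bar\beta=\sum_i\beta_i\le1/256$.

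Fix a law for $X$, and let $\ell=\lfloor L/k\rfloor$. Define an auxiliary probability $\mathbb Q$ as follows. Starting from $X$, draw successive pieces, together with their types, from

$$\frac{\mathsf R_x+\sum_i|\mathsf E_{i,x}|}{1+\bar\beta},$$

where $x$ is the current state. Give each draw the weight $\pm(1+\bar\beta)$, according to its sign. Stop when at least $\ell$ blocks of length $k$ have been produced, and continue with the true dynamics.

Let $W$ be the product of the weights, so that $|W|\le(1+\bar\beta)^\ell$. Iterating Lemma 13 shows that the true law of $(X,Y_p,Y_f)$ is $\mathbb E_{\mathbb Q}[W\delta_{(X,Y_p,Y_f)}]$.

Call a block *regular* if it was drawn from $\mathsf R$. The types of successive draws are i.i.d. Let $\zeta$ be zero for a regular draw and $i$ for a draw from $\mathsf E_i$. Then $\mathbb E_{\mathbb Q}256^\zeta\le2$. At most $\ell$ draws are made, so

$$\mathbb Q(\text{at least }\ell/2\text{ of the first }\ell\text{ blocks are not regular})\le2^\ell256^{-\ell/2}=8^{-\ell}.\tag{12}$$

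Define

$$\mathsf m=\mathbb E_{\mathbb Q}[W\delta_{(X,Y_f)}\mid Y_p],\qquad h=\mathbb E_{\mathbb Q}[W\mid Y_p].$$

Because the weighted law is the true law, $\mathsf m$ is almost surely a nonnegative measure of mass $h$. With $\mathsf m_1,\mathsf m_2$ its marginals, put $\Delta=\|h\mathsf m-\mathsf m_1\otimes\mathsf m_2\|\le2h^2$. The expectation in (3) equals

$$\mathbb E_{\mathbb Q}[1_{\{h>0\}}\Delta/h]\le\mathbb E_{\mathbb Q}\sqrt{2\Delta}.\tag{13}$$

Take two copies of the construction that are conditionally independent given $Y_p$, and mark the second by a prime. Then

$$h\mathsf m-\mathsf m_1\otimes\mathsf m_2=\mathbb E\big[WW'(\delta_{(X,Y_f)}-\delta_{(X,Y_f')})\mid Y_p\big].\tag{14}$$

Let $\tau$ be the first of the $\ell$ blocks that is regular in both copies, with $\tau=\infty$ if there is none.

After a regular block, the new state is drawn using only that block's outputs. Given $Y_p$ and the regularity of block $j$, the draws before that block are therefore independent of its final state and everything after it.

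On $\{\tau=j\}$, exchange these later parts of the two copies. This preserves their joint conditional law, the event $\{\tau=j\}$ and the product $WW'$. It interchanges $Y_f$ and $Y_f'$. Hence $\{\tau=j\}$ contributes zero to (14), and

$$\Delta\le2(1+\bar\beta)^{2\ell}\,\mathbb Q(\tau=\infty\mid Y_p).$$

Each copy has marginal law $\mathbb Q$. If $\tau=\infty$, at least one copy belongs to the event in (12). Thus $\mathbb Q(\tau=\infty)\le2\cdot8^{-\ell}$. By (13) and Jensen's inequality,

$$\Gamma(L)\le2(1+\bar\beta)^\ell\sqrt{2\cdot8^{-\ell}}\le3\cdot2^{-\lfloor L/k\rfloor}.\qquad∎$$

## Appendix D. Proof of Proposition 5

Let $I=(-\pi/4,\pi/4)$. Choose an even Schwartz probability density $\chi$ whose characteristic function $\varphi$ is supported in $I$. For example, take $\varphi$ to be the normalized self-convolution of a narrow even bump.

By Poisson summation, the following are probability laws:

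| Law | Weights | Characteristic function |
|---|---|---|
| $\lambda$ | $\chi(k)$ on all integers | $\sum_j\varphi(\xi+2\pi j)$ |
| $\mu_0$ | $2\chi(k)$ on even integers | $\sum_j\varphi(\xi+\pi j)$ |
| $\mu_1$ | $2\chi(k)$ on odd integers | $\sum_j(-1)^j\varphi(\xi+\pi j)$ |

Let $w_t=W_t+w_t'$ and $v_t=V_t+v_t'$, with all terms independent. Take $W_t\sim\mu_0$ and $V_t\sim\lambda$. Let $w_t',v_t'$ have smooth densities supported in $(-0.1,0.1)$. The resulting densities have the required properties. Use $\mu_0$ and $\mu_1$ as initial laws.

The output is the sum of an integer process driven by $(x_0,W,V)$ and an independent process $y'$ driven by $(w',v')$. With $\eta_t=\sum_{j=t}^{L-1}\xi_j$, the first $L$ integer outputs have characteristic function

$$\hat\mu_i(\eta_0)\prod_{t=1}^{L-1}\hat\mu_0(\eta_t)\prod_{t=0}^{L-1}\hat\lambda(\xi_t).$$

Suppose the two products are nonzero. Backward induction from $\eta_L=0$ gives $\eta_t\in2\pi\mathbb Z+I$ for $t\ge1$, because

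$$(2\pi\mathbb Z+2I)\cap(\pi\mathbb Z+I)=2\pi\mathbb Z+I.$$

Hence $\eta_0\in2\pi\mathbb Z+2I$, where $\hat\mu_0=\hat\mu_1$. The two output laws are equal.

Finally, $y'_t\equiv y_t$ modulo one, $|y_0'|<0.1$ and $|y'_{t+1}-y'_t|<0.3$. The outputs therefore determine $y'$. The quantity $x_L-y'_{L-1}$ is within $0.2$ of an integer with the parity of $x_0$. The two filters are thus concentrated on disjoint sets. ∎

## Appendix E. Proof of Theorem 6

We may assume $K\le N/4$. By Lemma 10, it suffices to bound $\mathbb E[1_{\mathcal E}\|\hat\pi-\pi\|]$. Taking the positive part in (6) can only reduce this error.

*Bias.* The density $\pi$ is a mixture of products of translates of $f$. Assumption 1 gives $\|\mathsf D_jf(\cdot-h)\|\le c2^{-j}$, uniformly in $h$. The omitted terms in (6) therefore have total norm at most

$$\sum_{|\mathbf j|>J'}c^K2^{-|\mathbf j|}\le c^KN^{-\beta/2}.$$

*Effective support.* Write the characteristic polynomial of $\hat A$ as $z^n+\sum_ia_iz^{n-i}$. For the unit cube with integer corner $k=(k_{n+1},\dots,k_K)$, define

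$$V(k)=\prod_{t=n+1}^K\Big(1+\Big|k_t+\sum_{i=1}^na_ik_{t-i}\Big|\Big),$$

where $k_t=0$ for $t\le n$. Summing over $k_K$, then $k_{K-1}$, and so on gives $\sum_kV(k)^{-p-1}\le c^K$.

Let $r\sim\pi$ be generated by noise $e_t=(w_t,v_t)$, and set $r_t=0$ for $t\le n$. By (4) and the Cayley–Hamilton theorem, $r_t+\sum_ia_ir_{t-i}$ is a bounded linear function of the noise at times between $t-2n$ and $t$. Hence

$$V(\lfloor r\rfloor)\le c^K\prod_t(1+|e_t|)^{2n+1}.$$

For any $\Upsilon\ge1$, at most $c^K\Upsilon^{p+1}$ unit cubes have $V\le\Upsilon$. By Markov's inequality, all other cubes have total $\pi$-mass at most $c^K\Upsilon^{-1/(2n+1)}$.

*Sampling error.* Let $\mathsf P_{\mathbf j}=\bigotimes_t\mathsf P_{j_t}$. For $|\mathbf j|\le J'$, this histogram divides a unit cube into at most $N^{p\beta}$ cells. Cauchy–Schwarz over these cells and Lemma 10(i) give

$$\mathbb E\big[1_{\mathcal E}\|\mathsf P_{\mathbf j}(\hat P-\pi)\|\big]\le c^K\Big(\sqrt{\Upsilon^{p+1}N^{p\beta-1}}+\Upsilon^{-1/(2n+1)}+N^{-1/2}\Big).$$

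Replacing $\mathsf P_{\mathbf j}$ by $\bigotimes_t\mathsf D_{j_t}$ costs a factor of at most $2^K$. There are at most $2^{K+J'}\le2^KN^\beta$ multi-indices. With $\Upsilon=N^{2\beta(2n+1)}$ and $\beta=1/(20np)$, the total sampling error is at most $c^KN^{-\beta}$.

This proves the risk bound. Theorem 3 gives the polynomial rate when $L=\lceil b\log N\rceil$ and $b$ is small.

Before taking its positive part, (6) is a sum of at most $2^{2K+J'}N$ signed box functions. For fixed $r_p$, it is supported on at most $N2^{pTJ'}$ cubes of side $2^{-J'}$ and is constant on each. Enumerating those cubes gives a sample in polynomial time when $T$ is fixed and $K=O(\log N)$. ∎
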